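\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{parskip}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The critical step size of AEPG]{The Critical Step Size of Adaptive Preconditioned Gradient Descent with Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive preconditioned gradient descent with energy (AEPG) is energy stable for every base step size, but it may run out of energy away from a stationary point. We find the largest step size for which its gradients tend to zero in the worst case over smooth objectives and over bounded sequences of preconditioning metrics with a given lower eigenvalue bound. When the suitably scaled initial energy does not exceed its default value, this critical step size is given exactly by a damped linear oscillator. For every initial energy, an isotropic quadratic in the plane with a Hessian metric is a worst case. Critical damping gives the largest step size that can be safe regardless of the initial optimality gap, and doubling the scaled initial energy attains it. For constant preconditioners and the scaled default energy, which includes the original AEGD method, we find the exact leading term of the critical step size as the initial gap grows. Its constant is $24/7$ for smooth objectives and $6$ for smooth convex ones, compared with $2$ for variable preconditioners.
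\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study how large the base step size of an energy-adaptive gradient method may be when it is applied to the problem
\begin{equation}\label{minp}
\min_{\theta\in\Theta}L(\theta).
\end{equation}
The objective $L$ has an $\alpha$-Lipschitz gradient and a finite infimum $L^*$, and $\Theta$ is $\R^n$ or an affine subspace. Fix $c>-L^*$ and write
\[
l(\theta)=\sqrt{L(\theta)+c},\qquad l^*=\sqrt{L^*+c},\qquad l_0=l(\theta_0).
\]
The AEPG method of Liu, Nurbekyan, Tian and Yang \cite{LNTY} reads
\begin{equation}\label{aepg}
v_k=T_k\nabla l(\theta_k),\qquad
r_{k+1}=\frac{r_k}{1+2\eta\|v_k\|^2},\qquad
\theta_{k+1}=\theta_k-2\eta r_{k+1}v_k .
\end{equation}
Without constraints, $T_k=A_k^{-1}$ with $\lambda_1I\preceq A_k\preceq\lambda_nI$. The main examples are $A_k=\nabla^2h(\theta_k)$, as in Hessian-Riemannian gradient descent \cite{ABB}, and the information matrix of a natural gradient method. The choice $A_k=I$ gives the AEGD method of Liu and Tian \cite{LT}. The default initial energy is $r_0=l_0$.

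For every $\eta>0$ the energy $r_k$ decreases to a limit $r^*\ge0$, and
\begin{equation}\label{energy}
r_{k+1}^2=r_k^2-(r_{k+1}-r_k)^2-\eta^{-1}\|\theta_{k+1}-\theta_k\|^2;
\end{equation}
see \cite[Theorem 2.1]{LNTY}. The convergence theory needs $r^*>0$ in addition. By \cite[Lemma 2.2]{LNTY}, this holds if
\begin{equation}\label{etas}
\eta<\eta_s:=\frac{4l^*}{\alpha r_0^2}\,(\lambda_1r_0-l_0+l^*).
\end{equation}
This bound involves only $\alpha,\lambda_1,r_0,l_0,l^*$. It does not involve $\lambda_n$ or the dimension. For AEGD it equals $4(L^*+c)/(\alpha(L(\theta_0)+c))$, which is very small when the initial gap is large. We therefore ask:

\begin{center}
{\sl Given $\alpha,\lambda_1,r_0,l_0,l^*$, for which step sizes is AEPG guaranteed to converge?}
\end{center}

Convergence here means $\nabla L(\theta_k)\to0$. We treat two settings.
\begin{enumerate}[leftmargin=*]
\item The matrices $A_k$ may vary, and $\lambda_n$ is finite but arbitrary. Consider the oscillator
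\begin{equation}\label{osc}
\ddot X+\dot X+\frac{\sigma}{2}X=0,\qquad X(0)=\lambda_1r_0,\quad \dot X(0)=-l_0,\qquad \sigma:=\frac{\alpha\eta}{\lambda_1^2}.
\end{equation}
Let $E$ be the speed at which $X$ first reaches zero, with $E=0$ if it never does. When $\lambda_1r_0\le l_0$, we prove that convergence is guaranteed \emph{if and only if} $E\le l^*$. This covers the default $r_0=l_0$ whenever $\lambda_1\le1$. The condition $E\le l^*$ has the form $\eta\le\eta_c$, and it is necessary for every $r_0$.

\item The matrix $A_k$ is constant. When $\lambda_1r_0\le l_0$, the critical step size lies between $\eta_c$ and $2\eta_c$. When $\lambda_1r_0=l_0$, we find its exact leading term as $l^*/l_0\to0$, for smooth objectives and for smooth convex objectives.
\end{enumerate}

\subsection{Contributions}
Our results are the following.
\begin{enumerate}
\item {\bf The exact threshold.} We determine the critical step size $\eta_c$ for variable preconditioners when $\lambda_1r_0\le l_0$ (Theorems \ref{thm:conv} and \ref{thm:sharp}). If $\lambda_1r_0=l_0$, the ratio $\eta_c/\eta_s$ grows like $l_0/(2l^*)$ as $l^*/l_0\to0$. In the opposite limit $c\to\infty$, the constant $4$ of \cite[Remark 2.3]{LNTY} can be raised to $4.70\ldots$ and no further.

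\item {\bf A single worst case.} For any values of the parameters, if AEPG fails on some problem, then it stops at a non-stationary point of an isotropic quadratic on $\R^2$. The metric in this example is smooth and bounded, and it is both a Hessian metric and a Wasserstein information matrix (Theorem \ref{thm:sharp}). Thus, for variable preconditioners, neither convexity nor the Polyak--{\L}ojasiewicz (PL) condition allows a larger step.

\item {\bf A step size independent of the initial gap.} With $r_0=2l_0/\lambda_1$, AEPG converges for all $\eta\le\lambda_1^2/(2\alpha)$, whatever $\theta_0$ and $c$ are. For variable preconditioners, no fixed ratio $r_0/l_0$ achieves this with a larger step (Corollary \ref{cor:universal}).

\item {\bf Sharp constants for AEGD.} Let $\lambda_1r_0=l_0$ and $l^*/l_0\to0$. The critical step size is then $(C+o(1))\lambda_1^2l^*/(\alpha l_0)$. For constant preconditioners, $C=24/7$ on smooth objectives and $C=6$ on smooth convex objectives (Theorem \ref{thm:const}). For variable preconditioners, $C=2$ on both classes.
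\end{enumerate}

\subsection{Review of Related Literature}
The first sufficient condition for $r^*>0$ is due to Liu and Tian \cite[Lemma 3.7]{LT}, and it assumes bounded gradients. They also observed numerically that the energy vanishes for large steps, and conjectured that each objective has its own threshold. We study the worst case over a class of objectives, which is a different question. Condition \eqref{etas} removed the gradient bound. Feng and Liu \cite[Lemma 3.3]{FL} obtained the same condition for $A_k=I$ and general concave energies. They also showed that a given step size becomes safe once $c$ is large enough in terms of the initial gap \cite[Lemma 3.5]{FL}. We know of no better sufficient condition than \eqref{etas}, and of no matching counterexample. The proofs in these papers estimate the difference between $l(\theta_k)$ and the energy, and we use the same quantity.

AEGD is closely related to the scalar auxiliary variable schemes for gradient flows \cite{SXY}. Liu, Shen and Zhang \cite{LSZ} point out that a small ratio $r_k/l(\theta_k)$ slows these schemes down, and counter this by relaxation and by changing the step size. One of the stationarity criteria for variable preconditioners in \cite{ZZL} takes a positive lower bound on such a ratio as a hypothesis. We keep the update rule \eqref{aepg} unchanged.

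Exact worst cases of first-order methods are the subject of performance estimation \cite{DT,THG}. Piecewise quadratics that alternate between the extreme curvatures are known worst cases for gradient descent \cite{AKZ,RGP}, and Section \ref{sec:const} borrows this device. Section \ref{sec:lower} uses the classical fact that a descent direction is a gradient in a suitable metric; see \cite{UV} for a quantitative use of it.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices. For $0\le\beta<\infty$, the class $\F_{\alpha,\beta}$ consists of the $C^1$ functions $L$, bounded below, for which $\frac\alpha2\|\cdot\|^2-L$ and $L+\frac\beta2\|\cdot\|^2$ are convex. For $C^2$ functions this means $-\beta I\preceq\nabla^2L\preceq\alpha I$. The members of $\F_{\alpha,\alpha}$ are those with $\alpha$-Lipschitz gradient, and $\F_{\alpha,0}$ consists of the convex ones among them. When a single step is discussed, we drop the index $k$ and write a subscript $+$ for $k+1$.

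\subsection{Organization}
Section \ref{sec:upper} defines the critical step size and proves the convergence results. Section \ref{sec:lower} gives the matching examples, with Hessian and Wasserstein metrics. Section \ref{sec:const} treats constant preconditioners. Numerical values are listed in Section \ref{sec:num}, and Section \ref{sec:disc} discusses what remains open. Appendix \ref{app:proofs} contains the longer proofs, and Appendix \ref{app:h} constructs the metric.

\section{The critical step size and convergence results}\label{sec:upper}

In this section we reduce AEPG to two scalar inequalities and compare their solutions with an orbit of \eqref{osc}.

\subsection{Assumptions}
We fix $c$ and the \emph{data} $\alpha,\lambda_1,r_0>0$ and $l_0>l^*>0$. An \emph{admissible problem} consists of
\begin{enumerate}[leftmargin=*]
\item a function $L\in\F_{\alpha,\alpha}$ on some $\R^n$ with $\inf l=l^*$, and a point $\theta_0$ with $l(\theta_0)=l_0$;
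\item symmetric matrices $A_k=T_k^{-1}$ with $\lambda_1I\preceq A_k\preceq\lambda_nI$ for some $\lambda_n<\infty$.
\end{enumerate}
We say that AEPG \emph{converges} if $\nabla L(\theta_k)\to0$, and that it \emph{stalls} if $\theta_k$ tends to a non-stationary point. This section uses smoothness only through
\begin{equation}\label{descent}
L(\theta+d)\le L(\theta)+\nabla L(\theta)^\top d+\frac\alpha2\|d\|^2,
\end{equation}
so its results hold on every class $\F_{\alpha,\beta}$. With $\sigma=\alpha\eta/\lambda_1^2$, we set
\[
x_k=\lambda_1r_k,\qquad y_k=l(\theta_k),\qquad \delta_k=x_k-x_{k+1},\qquad s_k=\frac{\sigma x_{k+1}}{y_k},\qquad u_0=\frac{y_0}{x_0}.
\]

\subsection{No equality constraints}

\begin{lemma}\label{lem:step}
The iterates of AEPG satisfy $\delta_k=2\eta x_{k+1}\|v_k\|^2$ and
\begin{subequations}\label{chain}
\begin{align}
0&\le\delta_k\le\sigma x_{k+1}\big(1-(l^*/y_k)^2\big),\label{chain-a}\\
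(l^*)^2&\le y_{k+1}^2\le y_k^2-2y_k\delta_k+\sigma x_{k+1}\delta_k.\label{chain-b}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The formula for $\delta$ is the energy update. We also have
\begin{equation}\label{coercive}
\nabla L(\theta)^\top v=2y\,v^\top Av\ge2y\lambda_1\|v\|^2 .
\end{equation}
Since $\theta_+-\theta=-2\eta x_+v/\lambda_1$, it follows that
\begin{equation}\label{twoterms}
\nabla L(\theta)^\top(\theta_+-\theta)\le-2y\delta,\qquad \frac\alpha2\|\theta_+-\theta\|^2=\sigma x_+\delta .
\end{equation}
Now \eqref{descent} gives \eqref{chain-b}. Minimizing the right side of \eqref{descent} over multiples $d$ of $v$ gives
$(\nabla L(\theta)^\top v)^2\le2\alpha(y^2-(l^*)^2)\|v\|^2$. By \eqref{coercive}, we obtain $2\eta\|v\|^2\le\sigma(1-(l^*/y)^2)$, which is \eqref{chain-a}.
\end{proof}

We call any sequence of positive pairs $(x_k,y_k)$ that starts at $(x_0,y_0)$ and satisfies \eqref{chain} a \emph{chain}.

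Let $X$ solve \eqref{osc}, put $Z=-\dot X$, and let $\tau\in(0,\infty]$ be the first zero of $X$. Since $\frac{d}{dt}(e^tZ)=\frac\sigma2e^tX$, the speed $Z$ is positive on $[0,\tau)$, and also at $\tau$ if $\tau<\infty$. If $\tau=\infty$, then $X$ and $Z$ tend to zero because of the damping. Hence $Z=Y(X)$ for a continuous function $Y$ on $[0,x_0]$. On $(0,x_0]$ this function is smooth and positive, and
\begin{equation}\label{ode}
(Y^2)'=2Y-\sigma x,\qquad Y(x_0)=y_0 .
\end{equation}
We put $E(\sigma)=Y(0)$. For $\sigma\le\frac12$ we also put $U(\sigma)=\frac12(1+\sqrt{1-2\sigma})$.

\begin{lemma}\label{lem:curve}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $E(\sigma)=0$ if and only if $\sigma\le\frac12$ and $u_0\le U(\sigma)$. In all other cases,
\begin{equation}\label{Eformula}
E(\sigma)^2=\Big(y_0^2-x_0y_0+\frac\sigma2x_0^2\Big)\exp\Big(-\int_{u_0}^\infty\frac{du}{u^2-u+\sigma/2}\Big).
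\end{equation}
\item $Y$ has no local minimum in $(0,x_0)$, and $E(\sigma)>y_0-x_0$. If $u_0\ge1$, then $Y(x)-x<y_0-x_0+\sigma x_0/2$ on $[0,x_0]$.
\item $E$ is continuous and nondecreasing, and it is strictly increasing where it is positive. Its limits at $0$ and $\infty$ are $\max\{y_0-x_0,0\}$ and $\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The ratio $u=Z/X$ and the quadratic form $H=Z^2-XZ+\frac\sigma2X^2$ satisfy
\begin{equation}\label{riccati}
\dot u=u^2-u+\frac\sigma2,\qquad \dot H=-H .
\end{equation}
The time $\tau$ is finite exactly when $u$ blows up, that is, when $u^2-u+\sigma/2$ has no root in $[u_0,\infty)$. In that case $\tau$ is the integral in \eqref{Eformula}, and $E^2=H(\tau)=H(0)e^{-\tau}$.

(ii) At a zero of $Y'$, differentiating \eqref{ode} gives $2YY''=-\sigma<0$. Next, $Y'=1-\sigma/(2u)<1$. If $u_0\ge1$, then $u>1$ for $t>0$, and so $Y'>1-\sigma/2$ on $(0,x_0)$. Integrating these two bounds gives the claims.

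(iii) Let $Y_1,Y_2$ correspond to $\sigma_1<\sigma_2$. The difference $W=Y_2^2-Y_1^2$ solves $W'=2W/(Y_1+Y_2)-(\sigma_2-\sigma_1)x$ with $W(x_0)=0$. Therefore
\[
W(x)=(\sigma_2-\sigma_1)\int_x^{x_0}\xi\exp\Big(-\int_x^\xi\frac{2}{Y_1+Y_2}\Big)\,d\xi .
\]
It follows that $0\le W(0)\le(\sigma_2-\sigma_1)x_0^2/2$, with $W(0)>0$ if $Y_2(0)>0$. The limit at $0$ follows from (i) if $u_0<1$ and from (ii) if $u_0\ge1$. The limit at $\infty$ follows from \eqref{Eformula}.
\end{proof}

If $x_0>l_0-l^*$, let $\sigma_c$ be the unique solution of $E(\sigma_c)=l^*$. Otherwise let $\sigma_c=0$. We define
\begin{equation}\label{etac}
\eta_c=\frac{\lambda_1^2\sigma_c}{\alpha},\qquad\text{so that}\qquad \eta\le\eta_c\iff E(\sigma)\le l^* .
\end{equation}

Equation \eqref{ode} is the limit of the upper bound in \eqref{chain-b} when the energy is spent in very small portions. The next lemma shows that large portions do no more harm, provided that the curve starts high enough. Set
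\[
m(\sigma)=\begin{cases}U(\sigma),&\sigma\le1/2,\\ \min\{\sigma,1\},&\sigma>1/2,\end{cases}
\]
and let $\bar Y$ solve the equation in \eqref{ode} with $\bar Y(x_0)=\max\{y_0,m(\sigma)x_0\}$.

\begin{lemma}[Comparison]\label{lem:comp}
For every $\sigma>0$, every chain satisfies $y_k\le\bar Y(x_k)$. In particular, if $\sigma\le\frac12$ and $u_0\le U(\sigma)$, then $y_k\le U(\sigma)x_k$ for all $k$.
\end{lemma}

\begin{proof}
Write $m=m(\sigma)$. We have $m\ge\min\{\sigma,1\}$ and $m^2-m+\sigma/2\ge0$. By \eqref{riccati}, $\bar Y(x)\ge mx$ on $[0,x_0]$, and hence $-\bar Y'\le b:=\sigma/(2m)-1$. Note that $b<0$ if $\sigma\le1$, and $b=\sigma/2-1$ if $\sigma>1$. For one step of a chain, integration of \eqref{ode} gives
\begin{align}
\bar Y(x_+)^2&=\bar Y(x)^2-2\int_{x_+}^x\bar Y+\sigma x_+\delta+\frac\sigma2\delta^2\notag\\
&\ge\bar Y(x)^2-2\bar Y(x)\delta+\sigma x_+\delta+\Big(\frac\sigma2-b\Big)\delta^2.\label{barrier}
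\end{align}
By induction and \eqref{chain-b}, it suffices to prove
\[
y^2-2y\delta+\sigma x_+\delta\le\bar Y(x_+)^2\qquad\text{for }0\le y\le\bar Y(x).
\]
The left side is convex in $y$, so we check the two endpoints. At $y=\bar Y(x)$ the claim follows from \eqref{barrier}. At $y=0$ the left side is $\sigma x_+\delta$. If $\sigma>1$, this is at most the right side of \eqref{barrier}, which equals $(\bar Y(x)-\delta)^2+\sigma x_+\delta$. If $\sigma\le1$, then \eqref{chain-a} gives $\sigma x_+\delta\le\sigma^2x_+^2\le m^2x_+^2\le\bar Y(x_+)^2$.

In the special case of the statement, $\bar Y(x)=U(\sigma)x$ by \eqref{riccati}.
\end{proof}

We have $\bar Y(0)=E(\sigma)$ under the condition
\begin{equation}\label{side}
\lambda_1r_0\le l_0\qquad\text{or}\qquad \sigma\le\max\{\tfrac12,u_0\}.
\end{equation}
Indeed, \eqref{side} leaves two cases. Either $u_0\ge m(\sigma)$, and then $\bar Y=Y$. Or $\sigma\le\frac12$ and $u_0<U(\sigma)$, and then $\bar Y(0)=E(\sigma)=0$.

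\begin{theorem}[Convergence]\label{thm:conv}
On every admissible problem, the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\bar Y(0)\le l^*$, then AEPG converges. In particular, it converges if $\eta\le\eta_c$ and \eqref{side} holds.
\item If $\bar Y(0)<l^*$, let $\xi>0$ be the smallest solution of $\bar Y(\xi)=l^*$. Then $r^*\ge\xi/\lambda_1$, and
\[
\sum_{k=0}^\infty\|\nabla L(\theta_k)\|^2\le\frac{2\lambda_n^2(x_0-\xi)}{\eta\,\xi}\max\bar Y^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\nabla L(\theta_k)=2y_kA_kv_k$, Lemma \ref{lem:step} gives
\begin{equation}\label{gradbound}
\|\nabla L(\theta_k)\|^2\le\frac{2\lambda_n^2}{\eta}\,\frac{y_k^2\delta_k}{x_{k+1}} .
\end{equation}
Lemma \ref{lem:comp} gives $l^*\le y_k\le\bar Y(x_k)$. In case (ii) this forces $x_k\ge\xi$, and we sum \eqref{gradbound}. In case (i), if $r^*>0$, the right side of \eqref{gradbound} is again summable. If $r^*=0$, then $y_k\to l^*$, and $\delta_k/x_{k+1}\to0$ by \eqref{chain-a}.
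\end{proof}

\begin{remark}\label{rmk:default}
Let $\lambda_1r_0=l_0$ and $\eps=l^*/l_0$. With $\omega=\sqrt{|2\sigma_c-1|}$, formula \eqref{Eformula} turns the equation for $\sigma_c$ into
\begin{equation}\label{default}
\eps=\sqrt{\frac{\sigma_c}{2}}\times
\begin{cases}
\exp(-\omega^{-1}\operatorname{artanh}\omega),&\sigma_c<1/2,\\
e^{-1},&\sigma_c=1/2,\\
\exp(-\omega^{-1}\arctan\omega),&\sigma_c>1/2.
\end{cases}
\end{equation}
In the first case $e^{-\operatorname{artanh}\omega}=\sqrt{2\sigma_c}/(1+\omega)$. Hence $\sigma_c=(2+o(1))\eps$ as $\eps\to0$, whereas \eqref{etas} requires $\sigma<4\eps^2$. As $\eps\to1$, which is the limit $c\to\infty$, we obtain $\sigma_c\to4.70\ldots$.
\end{remark}

\subsection{Equality constraints}
Let $\theta_0\in\Theta=\{\theta:B\theta=b\}$ and $L^*=\inf_\Theta L$. Following \cite{LNTY}, take $T_k=P_kG_k^{-1}$, where $\lambda_1I\preceq G_k\preceq\lambda_nI$ and $P_k$ is the $G_k$-orthogonal projection onto $\ker B$. Then $P_kv_k=v_k$ and $G_kv_k=P_k^\top\nabla l(\theta_k)$, so \eqref{coercive} holds with $G_k$ in place of $A_k$. The proof of Lemma \ref{lem:step} evaluates $L$ only on the line $\theta_k+\R v_k\subset\Theta$. Therefore Theorem \ref{thm:conv} holds with $P_k^\top\nabla L(\theta_k)$ in place of $\nabla L(\theta_k)$. The examples below also carry over: add a coordinate, constrain it to be zero, and use a block diagonal metric.

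\section{Hessian-Riemannian and Wasserstein metrics}\label{sec:lower}

In this section we show that the inequalities \eqref{chain} lose no information. Every chain can be imitated on the function
\begin{equation}\label{quad}
L(\theta)=L^*+\frac\alpha2\|\theta\|^2,\qquad\theta\in\R^2 .
\end{equation}
The preconditioner turns the search direction until it is almost tangent to the level circle. The iterates then circle the minimizer and spend their energy in small portions.

\subsection{The planar quadratic}
We begin with a criterion for stalling.

\begin{lemma}\label{lem:stall}
Let $L(\theta)=L^*+\frac{\gamma\alpha}{2}\|\theta-\theta^*\|^2$ with $\gamma>0$, and let $A_k=\lambda_1I$ for $k\ge M$. Then $y_k-x_k$ is nondecreasing for $k\ge M$. If $y_M-x_M>l^*$, then AEPG stalls.
\end{lemma}

\begin{proof}
The function $l$ is convex, so $y_+\ge y+\nabla l(\theta)^\top(\theta_+-\theta)=y-\delta$. This proves the first claim, and it gives $y_k\ge y_M-x_M$ for $k\ge M$. If $y_M-x_M>l^*$, then $2\eta\|v_k\|^2=\gamma\sigma(1-(l^*/y_k)^2)$ is bounded away from zero. Thus $r_k$ decays geometrically. By \eqref{energy}, $\|\theta_{k+1}-\theta_k\|\le\sqrt\eta\,r_k$. So $\theta_k$ converges to a point where $l>l^*$, and this point is not stationary.
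\end{proof}

Identify $\R^2$ with $\mathbb C$. On \eqref{quad}, a step of \eqref{aepg} with $v=\zeta\nabla l(\theta)/\lambda_1$, $\zeta\in\mathbb C$, is
\begin{equation}\label{planar}
\begin{gathered}
x_+=\frac{x}{1+\sigma|\zeta|^2(1-(l^*/y)^2)},\qquad \theta_+=(1-s\zeta)\theta,\\
y_+^2-(l^*)^2=|1-s\zeta|^2\big(y^2-(l^*)^2\big),
\end{gathered}
\end{equation}
where $s=\sigma x_+/y$. In particular, $y\delta=s|\zeta|^2(y^2-(l^*)^2)$.

Let $\mathbb D=\{\zeta:\operatorname{Re}\zeta>|\zeta|^2\}$, the open disc with diameter $[0,1]$. If $\zeta\in\mathbb D$ and $\theta\ne0$, the vector $b=\nabla l(\theta)-\lambda_1v$ satisfies $b^\top v>0$. Hence
\begin{equation}\label{Smatrix}
S=\frac{bb^\top}{b^\top v}+I-\frac{vv^\top}{\|v\|^2}
\end{equation}
is positive definite and $Sv=b$. So \eqref{planar} is the AEPG step with $A=\lambda_1I+S$.

We call a finite sequence of steps \eqref{planar} from $(\theta_0,x_0)$ with all $\zeta_k\in\mathbb D$ a \emph{run}. Let $\mathcal R$ be the closure, in $(0,\infty)\times[l^*,\infty)$, of the set of final pairs $(x,y)$ of runs.

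\begin{lemma}\label{lem:sim}
Every point of every chain belongs to $\mathcal R$. Moreover, if $0<\xi<x_0$ and $Y>l^*$ on $[\xi,x_0]$, then $(\xi,Y(\xi))\in\mathcal R$.
\end{lemma}

\begin{proof}
The pair $(x_+,y_+)$ in \eqref{planar} is continuous in $(x,y,\zeta)$. Hence $\mathcal R$ is invariant under steps with $\zeta\in\overline{\mathbb D}$. Let $(x,y)\in\mathcal R$. We use two kinds of moves.

\emph{Spending energy.} Take $\zeta\in\partial\mathbb D$. As $|\zeta|$ ranges over $[0,1]$, we obtain every $\delta$ allowed by \eqref{chain-a}. Since $|1-s\zeta|^2=1-(2-s)s|\zeta|^2$, we have
\[
y_+^2=y^2-(2-s)y\delta=y^2-2y\delta+\sigma x_+\delta .
\]
So the upper bound in \eqref{chain-b} is attained.

\emph{Lowering the objective.} Repeat \eqref{planar} with a small real $\zeta\in(0,1)$ such that $\zeta\sigma x_0<l^*$. Then $s\zeta<1$, and each step satisfies
\[
2y(y-y_+)\ge y^2-y_+^2\ge s\zeta\big(y^2-(l^*)^2\big)=y\delta/\zeta .
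\]
Thus the total decrease of the first coordinate is at most $2\zeta$ times the starting value of $y$. For small $\zeta$, the factors $s$ therefore stay bounded away from zero. So the second coordinate decreases to $l^*$, in steps of size $O(\zeta)$. Letting $\zeta\to0$ shows that $\{x\}\times[l^*,y]\subset\mathcal R$.

Each step of a chain is a move of the first kind followed by one of the second. This proves the first claim.

For the second claim, take $\delta=(x_0-\xi)/N$ and $x_k=x_0-k\delta$, and define $y_k$ by equality in the upper bound of \eqref{chain-b}. Up to a term $O(\delta^2)$ per step, this is Euler's method for \eqref{ode} in the unknown $Y^2$. The equation is Lipschitz near its solution on $[\xi,x_0]$, so $\max_{k\le N}|y_k-Y(x_k)|\to0$ as $N\to\infty$. For large $N$ the values $y_k-l^*$ are bounded away from zero. So is the right side of \eqref{chain-a}, while $\delta\to0$. The sequence is then a chain, and its final point tends to $(\xi,Y(\xi))$.
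\end{proof}

\subsection{Optimality of the step size}

\begin{theorem}[Sharpness]\label{thm:sharp}
For any data and any $\eta>0$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item AEPG fails to converge on some admissible problem.
\item Some chain contains a point with $y_k-x_k>l^*$.
\item AEPG stalls on \eqref{quad} with $A_k=G(\theta_k)$, for a bounded $C^\infty$ metric $G\succeq\lambda_1I$ on $\R^2$ that is both the Hessian of a function $h$ and the Wasserstein information matrix of a family of Gaussians.
\end{enumerate}
These statements hold whenever $\eta>\eta_c$. Under \eqref{side}, and in particular when $\lambda_1r_0\le l_0$, they hold if and only if $\eta>\eta_c$.
\end{theorem}

\begin{proof}
Assume (a). The sequence $y_k$ is bounded by Lemma \ref{lem:comp}. By \eqref{gradbound} and \eqref{chain-a}, AEPG would converge if $r^*>0$ or if $y_k\to l^*$. So $x_k\to0$ and $\limsup y_k>l^*$, which gives (b).

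By Lemma \ref{lem:sim}, (b) implies that some run ends with $y_M-x_M>l^*$. We continue this run with $A_k=\lambda_1I$, and it stalls by Lemma \ref{lem:stall}. Appendix \ref{app:h} shows that, after a small perturbation of the run, its matrices are the values of a metric as in (c). Clearly (c) implies (a).

Let $\eta>\eta_c$, so that $Y(0)>l^*$. Since $Y(x_0)>l^*$, Lemma \ref{lem:curve}(ii) gives $Y>l^*$ on $[0,x_0]$. For small $\xi>0$ we have $Y(\xi)-\xi>l^*$. By Lemma \ref{lem:sim}, some run again ends with $y_M-x_M>l^*$, and (c) follows. The converse under \eqref{side} is Theorem \ref{thm:conv}(i).
\end{proof}

\begin{remark}
\begin{enumerate}[leftmargin=*]
\item If $\lambda_1r_0\le l_0-l^*$, then $\eta_c=0$. So the lower bound on $r_0$ in \cite[Lemma 2.2]{LNTY} cannot be traded for a smaller step.
\item Suppose that $\lambda_1r_0\le l_0$ and $\eta<\eta_c$, and take $\xi$ as in Theorem \ref{thm:conv}(ii). Then $\bar Y=Y$, and $Y>l^*$ on $(\xi,x_0]$ by Lemma \ref{lem:curve}(ii). This part of the curve lies in $\mathcal R$. Hence, over all admissible problems,
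\[
\inf r^*=\xi/\lambda_1,\qquad \sup\,\sup_kL(\theta_k)=\max Y^2-c .
\]
The oscillator thus also gives the best bounds on the remaining energy and on the overshoot of the objective.
\end{enumerate}
\end{remark}

The oscillator \eqref{osc} is critically damped at $\sigma=\frac12$. This value has the following meaning for AEPG.

\begin{corollary}\label{cor:universal}
Fix $\alpha,\lambda_1,r_0,l_0$ and $\eta$. AEPG converges on every admissible problem, for every $l^*\in(0,l_0)$, if and only if
\begin{equation}\label{universal}
\eta\le\frac{\lambda_1^2}{2\alpha}\qquad\text{and}\qquad r_0\ge\frac{2l_0}{\lambda_1+\sqrt{\lambda_1^2-2\alpha\eta}} .
\end{equation}
For $\eta=\lambda_1^2/(2\alpha)$ and $r_0=2l_0/\lambda_1$, we have $r_k\ge2l(\theta_k)/\lambda_1$ for all $k$, and
\[
\min_{j<k}\|\nabla L(\theta_j)\|^2\le\frac{4\alpha\lambda_n^2}{\lambda_1^2}\,\frac{L(\theta_0)+c}{k}.
\]
\end{corollary}

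\begin{proof}
By Lemma \ref{lem:curve}(i), condition \eqref{universal} says that $E(\sigma)=0$. It implies \eqref{side}, so Theorem \ref{thm:conv} applies. If $E(\sigma)>0$, we apply Theorem \ref{thm:sharp} with $l^*<\min\{E(\sigma),l_0\}$.

For the special parameters, Lemma \ref{lem:comp} gives $y_k\le x_k/2$. By \eqref{chain-a} we have $x_k\le\frac32x_{k+1}$, so that $x_k^2/x_{k+1}\le x_k+x_{k+1}$. Hence $\sum_ky_k^2\delta_k/x_{k+1}\le x_0^2/4=l_0^2$, and the rate follows from \eqref{gradbound}.
\end{proof}

\subsection{Linear convergence}
The linear rate for PL objectives in \cite[Theorem 2.6]{LNTY} needs a second restriction, $\eta\le\eta_0:=\lambda_1l^*/(\alpha r_0)$. The usual descent argument allows a factor of two here. Beyond that, no rate better than summability can be guaranteed.

\begin{proposition}\label{prop:linear}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Consider an admissible problem with $r^*>0$ and $\|\nabla L\|^2\ge2\mu(L-L^*)$ for some $\mu>0$. Then $L(\theta_k)-L^*$ is summable, and it decays geometrically if $\eta<2\eta_0$.
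\item Let $\eta>2\eta_0$, and let $(\nu_j)_{j\ge0}$ be positive, nonincreasing and summable. There is an admissible problem with $L(\theta)=L^*+\frac\alpha2\theta^2$ on $\R$ such that $r^*>0$ and $L(\theta_{M+j})-L^*=C\nu_j$ for some $M$, some $C>0$ and all $j\ge0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:linear}. If $\lambda_1r_0=l_0$, then Lemma \ref{lem:curve}(ii) gives $2\eta_0<\eta_c$. The worst case on PL objectives then has three regimes: linear convergence for $\eta<2\eta_0$, summable errors and nothing better for $2\eta_0<\eta<\eta_c$, and stalling for $\eta>\eta_c$.

\section{Constant preconditioners}\label{sec:const}

We now require $A_k=A\succeq\lambda_1I$ for all $k$, which includes AEGD. For given data, let $\eta_c^\beta$ be the infimum of the step sizes for which AEPG fails to converge for some such $A$ and some $L\in\F_{\alpha,\beta}$, in any dimension. Put
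\[
p=\frac{\alpha}{\alpha+\beta}\in(0,1].
\]

\subsection{A family of one-dimensional objectives}
We take $n=1$ and $A=\lambda_1$, and build $L$ along the iterates. Suppose that $L'(\theta_k)>0$, and write $Q_k=L'(\theta_k)^2/(2\alpha)$. The next iterate is $\theta_{k+1}=\theta_k-s_kL'(\theta_k)/\alpha$. Given $z_k\in[0,p]$, we extend $L$ as a $C^1$ function to $[\theta_{k+1},\theta_k]$. We set $L''=-\beta$ on the fraction $z_k$ of this interval next to $\theta_{k+1}$, and $L''=\alpha$ on the rest. Integration gives
\begin{equation}\label{pieces}
\begin{gathered}
x_+=\frac{x}{1+\sigma Q/y^2},\qquad \delta=\frac{sQ}{y},\qquad
L'(\theta_+)=\Big(1-s\Big(1-\frac zp\Big)\Big)L'(\theta),\\
y_+^2=y^2-2sQ+s^2Q\Big(1-\frac{z^2}{p}\Big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:close}
Suppose that this construction is carried out for $N$ steps, with $L'(\theta_k)>0$ for $k\le N$ and $L>L^*$ on $[\theta_N,\theta_0]$. Assume that
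\[
y_N-x_N>l^*,\qquad \max\{1,\sigma\}\,Q_N\le y_N^2-(l^*)^2 .
\]
Then $L$ extends to a function in $\F_{\alpha,\beta}$ with minimum $L^*$ on which AEPG stalls.
\end{lemma}

\begin{proof}
Extend $L$ affinely to the right of $\theta_0$. To the left of $\theta_N$, use the parabola $L^*+\frac{\gamma\alpha}2(\theta-\theta^*)^2$ with matching value and slope. Here $\gamma=Q_N/(y_N^2-(l^*)^2)$, so $\gamma\le1$ and $\gamma\sigma\le1$. On the full parabola, AEPG started from $(\theta_N,r_N)$ stalls by Lemma \ref{lem:stall}, and $x_k<y_k$ for $k\ge N$. Each step multiplies $\theta_k-\theta^*$ by $1-\gamma s_k\in[0,1]$. So these iterates stay in $[\theta^*,\theta_N]$, where the parabola agrees with $L$.
\end{proof}

\begin{theorem}\label{thm:factor}
Let $\beta>0$ and $\eta>(1+\alpha/\beta)\eta_c$. Then AEPG with $A=\lambda_1$ stalls on some $L\in\F_{\alpha,\beta}$ of one variable with the given data. Consequently, if $\lambda_1r_0\le l_0$, then
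\[
\eta_c\le\eta_c^\beta\le\Big(1+\frac\alpha\beta\Big)\eta_c .
\]
\end{theorem}

\begin{proof}
Let $\tilde Y$ solve \eqref{ode} with $\tilde\sigma=(1-p)\sigma>\sigma_c$ in place of $\sigma$. As in the proof of Theorem \ref{thm:sharp}, $\tilde Y>l^*$ on $[0,x_0]$, and $\tilde Y(\xi)-\xi>l^*$ for some $\xi\in(0,x_0)$. Take $z_k=p$ in \eqref{pieces}. Then $Q_k=Q$ is constant, and
\[
y_+^2=y^2-2y\delta+\tilde\sigma x_+\delta,\qquad \delta=\sigma x_+Q/y^2 .
\]
This is the Euler scheme of Lemma \ref{lem:sim} for $\tilde Y^2$, with steps of exact order $Q$ while $x\ge\xi$. Let $N$ be the first index with $x_N\le\xi$. As $Q\to0$, we have $x_N\to\xi$ and $\max_{k\le N}|y_k-\tilde Y(x_k)|\to0$. On each piece both the length and the slope are $O(\sqrt Q)$, so $L$ varies by $O(Q)$ there. Hence Lemma \ref{lem:close} applies for small $Q$. The inequality $\eta_c\le\eta_c^\beta$ follows from Theorem \ref{thm:conv}.
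\end{proof}

\begin{remark}
Let $\lambda_1r_0\le l_0$. The case $\beta=\alpha$ shows that a bound on $\lambda_n/\lambda_1$ can raise the critical step size by a factor of at most two. The limit $\beta\to\infty$ shows that $\eta_c$ is exact even for $A_k=\lambda_1I$, if the only smoothness assumption is \eqref{descent}.
\end{remark}

\subsection{The exact constant for a large initial gap}

\begin{theorem}\label{thm:const}
Fix $\alpha>0$ and $0\le\beta<\infty$, and let $\lambda_1r_0=l_0$. As $l^*/l_0\to0$,
\[
\eta_c^\beta=\big(C_p+o(1)\big)\frac{\lambda_1^2}{\alpha}\,\frac{l^*}{l_0},\qquad C_p=\frac{6}{3-3p+p^2}.
\]
The constant is $24/7$ for $\F_{\alpha,\alpha}$ and $6$ for $\F_{\alpha,0}$. The same formula holds if only $A=\lambda_1I$ is allowed, and the matching examples are one-dimensional.
\end{theorem}

The proof is in Appendix \ref{app:const}. It shows that the largest possible value of $y_k-x_k$ is about $\sigma l_0/C_p$. The examples come from \eqref{pieces} with $z_k=\min\{1-y_k/l_0,\,p\}$.

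\section{Numerical values}\label{sec:num}

Table \ref{tb} compares \eqref{etas} with the critical step size. Its entries are evaluations of \eqref{default}.

\begin{table}[ht]
\caption{The sufficient step size $\eta_s$ of \cite{LNTY} and the critical step size $\eta_c$, in units of $\lambda_1^2/\alpha$, for $\lambda_1r_0=l_0$.}\label{tb}
\centering
\begin{tabular}{lllr}
\toprule
$l^*/l_0$ & $\eta_s$ & $\eta_c$ & $\eta_c/\eta_s$\\
\midrule
0.00964 & 0.000371 & 0.02 & 54\\
0.0445 & 0.00793 & 0.1 & 13\\
0.184 & 0.135 & 0.5 & 3.7\\
0.322 & 0.416 & 1 & 2.4\\
0.546 & 1.19 & 2 & 1.7\\
$\to1$ & 4 & 4.70 & 1.2\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

In the worst case over variable preconditioners, and for $\lambda_1r_0\le l_0$, the scaled energy $\lambda_1r_k$ and the value $l(\theta_k)$ behave like the position and the speed of a damped oscillator. AEPG can fail exactly when the oscillator reaches zero at a speed above $l^*$. For $\lambda_1r_0=l_0$, the safe step size must shrink like $l^*/l_0$ as the initial gap grows. This remains true for AEGD on convex functions of one variable. Doubling the initial energy removes the dependence, with no change to the update rule or to $c$.

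Two cases are not solved in closed form. The first is the range where \eqref{side} fails, that is, $\lambda_1r_0>l_0$ and $\sigma>\max\{\frac12,u_0\}$. There Theorem \ref{thm:sharp}(b) is still an exact criterion, but the explicit conditions differ: $Y(0)\le l^*$ is necessary and $\bar Y(0)\le l^*$ is sufficient. The second is a prescribed ratio $\lambda_n/\lambda_1$. Our planar examples do not control this ratio. Outside the setting of Theorem \ref{thm:const}, we then know the threshold for $\lambda_1r_0\le l_0$ only within a factor of two.

\appendix

\section{Technical proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:linear}}\label{app:linear}
(i) Summability follows from \eqref{gradbound}, Lemma \ref{lem:comp} and the PL inequality. Let $\eta<2\eta_0$. Then $s_k\le\sigma x_0/l^*=\eta/\eta_0<2$. By \eqref{descent} and \eqref{twoterms},
\[
L(\theta_+)-L(\theta)\le\Big(1-\frac s2\Big)\nabla L(\theta)^\top(\theta_+-\theta)
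\le-\Big(1-\frac{\eta}{2\eta_0}\Big)\frac{\eta r^*}{\lambda_ny}\|\nabla L(\theta)\|^2 .
\]
Thus $y_k\le l_0$, and the PL inequality gives a geometric rate.

(ii) The formulas \eqref{planar} with real $\zeta\in(0,1]$ describe AEPG on $\R$ with $A=\lambda_1/\zeta$. Since $\sigma x_0/l^*>2$, there is a rectangle $V=[x_0-\varrho,x_0]\times[l^*,l^*+\varrho]$ on which the choice $\zeta=1$ gives $s>2$. By the intermediate value theorem, at each point of $V$ the factor $1-s\zeta$ takes every value in $[-1,0]$. The corresponding $\zeta$ satisfies $\zeta\ge1/s\ge l^*/(\sigma x_0)$, so the preconditioners stay bounded.

By the lowering move of Lemma \ref{lem:sim}, we can reach a pair $(x_M,y_M)$ with $y_M>l^*$ that is as close to $(x_0,l^*)$ as we wish. At step $M+j$ we choose $1-s\zeta=-\sqrt{\nu_{j+1}/\nu_j}$. Then $L(\theta_{M+j})-L^*=C\nu_j$ with $C=(y_M^2-(l^*)^2)/\nu_0$. By \eqref{chain-a}, the further decrease of $x_k$ is at most $\sigma x_0C(l^*)^{-2}\sum_j\nu_j$. If $(x_M,y_M)$ is close enough to $(x_0,l^*)$, the pairs never leave $V$. So the construction continues indefinitely, and $r^*>0$. \qed

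\subsection{Proof of Theorem \ref{thm:const}}\label{app:const}
Dividing $L$ and $c$ by $l_0^2$, and $\theta$ and $r$ by $l_0$, preserves \eqref{aepg} and $\F_{\alpha,\beta}$. So we may assume that $x_0=y_0=1$ and $l^*=\eps$. Put $D_k=y_k-x_k$ and $d_k=y_k-y_{k+1}$. For $0<y\le1$ define
\[
z(y)=\min\{1-y,p\},\qquad f(y)=1-2z(y)+\frac{z(y)^2}{p},\qquad \psi(y)=\frac{z(y)}{y}.
\]
The function $f=1-p+(p-z)^2/p$ is nonnegative and Lipschitz, and
\begin{equation}\label{intf}
\int_0^1f=1-p+\frac{p^2}{3}=\frac{2}{C_p}.
\end{equation}
Also $\psi\ge0$, $\psi(1)=0$, and $0\le-\psi'(y)\le y^{-2}$ almost everywhere.

{\bf Convergence.} Fix $C<C_p$ and let $\sigma\le C\eps$. We show that $r^*>0$ when $\eps$ is small in terms of $C$ and $p$. Convergence then follows from \eqref{gradbound} and Lemma \ref{lem:comp}. In this part the constants in $O(\cdot)$ depend only on $p$.

If $y_k\le U(\sigma)x_k$ for some $k$, then Lemma \ref{lem:comp}, started at that index, gives $x_j\ge\eps$ for all $j$. So assume that $y_k>U(\sigma)x_k\ge(1-\sigma)x_k$ for all $k$. Then $s_k\le2\sigma$ and $D_k\ge-\sigma$. Lemmas \ref{lem:curve}(ii) and \ref{lem:comp} give $D_k\le\sigma/2$, and \eqref{chain-a} gives $\delta_k\le\sigma$. Therefore
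\begin{equation}\label{sclose}
|s_k-\sigma|=\frac{\sigma|D_k+\delta_k|}{y_k}\le\frac{2\sigma^2}{y_k}.
\end{equation}

Use the coordinates $\tilde\theta=(A/\lambda_1)^{1/2}\theta$. Since $A\succeq\lambda_1I$, the objective remains in $\F_{\alpha,\beta}$. Write its gradient at $\tilde\theta_k$ as $\sqrt{2\alpha}\,q_k$, and put $Q_k=\|q_k\|^2$. Then $Q\le y^2$ by \eqref{descent}, and \eqref{aepg} gives
\[
\tilde\theta_+=\tilde\theta-s\sqrt{2/\alpha}\,q,\qquad \delta\le\frac{sQ}{y}.
\]
The function $F=\frac\alpha2\|\cdot\|^2-L$ of $\tilde\theta$ is convex with $(\alpha+\beta)$-Lipschitz gradient. By \cite[Theorem 2.1.5]{N04},
\[
\frac{\|\nabla F(\tilde\theta_+)-\nabla F(\tilde\theta)\|^2}{2(\alpha+\beta)}
\le F(\tilde\theta_+)-F(\tilde\theta)-\nabla F(\tilde\theta)^\top(\tilde\theta_+-\tilde\theta)
\le\frac{\alpha+\beta}{2}\|\tilde\theta_+-\tilde\theta\|^2 .
\]
With $w=q_+-(1-s)q$, this reads
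\begin{equation}\label{interp}
p\|w\|^2\le y^2-2sQ+s^2Q-y_+^2\le s^2Q/p .
\end{equation}
In particular, $\|w\|\le s\sqrt Q/p$ and $y^2-y_+^2=2sQ(1+O(\sigma))$. Hence $y_k$ is nonincreasing, and
\begin{equation}\label{orders}
\begin{gathered}
y_+=y(1+O(\sigma)),\qquad d=\frac{sQ}{y}(1+O(\sigma)),\qquad Q_+-Q=O(sQ),\\
2q^\top w=Q_+-Q+2sQ+O(s^2Q).
\end{gathered}
\end{equation}
Let $z=z(y)$. Expanding $p\|w-zsq/p\|^2\ge0$ gives $-p\|w\|^2\le z^2s^2Q/p-2zs\,q^\top w$. Inserting this and \eqref{orders} into \eqref{interp}, we obtain
\[
y_+^2-y^2+2sQ\le s^2Qf(y)+zs(Q-Q_+)+O(s^3Q).
\]
Since $y_+^2-y^2=-2yd+d^2$, it follows that
\[
D_+-D=\delta-d\le\frac{y_+^2-y^2+2sQ-d^2}{2y}\le\frac s2J+O(\sigma^2d),
\]
where
\[
J=f(y)\,d+\psi(y)(Q-Q_+)-\frac{Qd}{y^2}.
\]
By \eqref{orders}, $|J|=O(d)$. So \eqref{sclose} allows us to replace $s$ by $\sigma$ at the cost $O(\sigma^2d/y)$. Furthermore,
\[
\big(\psi(y_+)-\psi(y)\big)Q_+\le\frac{Q_+d}{yy_+}=\frac{Qd}{y^2}+O(\sigma d).
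\]
Combining these estimates gives
\[
D_+-D\le\frac\sigma2\Big(f(y)\,d+\psi(y)Q-\psi(y_+)Q_+\Big)+O\Big(\frac{\sigma^2d}{y}\Big).
\]
We sum over the first $k$ steps. The terms with $\psi$ telescope to a nonpositive number. Since $d_j=O(\sigma)$, we have $\sum_jf(y_j)d_j\le\int_0^1f+O(\sigma)$. Also $\sum_jd_j/y_j\le\log(1/\eps)$. By \eqref{intf},
\[
x_k=y_k-D_k\ge\eps-\frac{\sigma}{C_p}-O\Big(\sigma^2\log\frac1\eps\Big)
\ge\eps\Big(1-\frac{C}{C_p}-O\Big(\eps\log\frac1\eps\Big)\Big).
\]
For small $\eps$, this is a positive lower bound independent of $k$.

{\bf Stalling.} Fix $C>C_p$ and let $\sigma=C\eps$. Put $e(y)=1-z(y)/p$, so that $0\le e(y)\le y$. For $a\in(0,1)$ define
\[
\bar Q(y)=\frac{a^2}{6}+\int_0^y2\xi e(\xi)\,d\xi,\qquad
I(a)=\int_a^1\Big(1-\frac{z(y)^2}{p}-\frac{\bar Q(y)}{y^2}\Big)dy .
\]
We have $z(\xi)=1-\xi$ wherever $e(\xi)\ne0$. By Fubini's theorem,
\[
\int_0^1\frac1{y^2}\int_0^y2\xi e(\xi)\,d\xi\,dy=\int_0^12e(\xi)(1-\xi)\,d\xi=\int_0^12z\Big(1-\frac zp\Big).
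\]
Hence $I(a)\to\int_0^1f=2/C_p$ as $a\to0$. Fix $a$ with $CI(a)>2$. From now on the constants may depend on $a$.

We use the construction \eqref{pieces} with $Q_0=\bar Q(1)$ and $z_k=z(y_k)$. Up to a term $O(\sigma^2)$ per step, it is Euler's method with time step $\sigma$ for the locally Lipschitz system
\[
\dot x=\dot y=-\frac{xQ}{y^2},\qquad \dot Q=-\frac{2e(y)xQ}{y}.
\]
The solution has $x=y$ and $Q=\bar Q(y)$. It satisfies $\dot y\le-a^2/6$, so it reaches $y=a/2$ in finite time. Let $N$ be the first index with $y_N\le a$. For small $\sigma$ this index exists, $y_N=a+O(\sigma)$, and
\[
x_k=y_k+O(\sigma),\qquad Q_k=\bar Q(y_k)+O(\sigma),\qquad s_k=\sigma(1+O(\sigma))\qquad(k\le N).
\]
As $s_k<1$, the slope of $L$ is positive on $[\theta_N,\theta_0]$. By \eqref{pieces}, $d=(sQ/y)(1+O(\sigma))$ and
\[
D_+-D=\frac{s^2Q(1-z^2/p)-d^2}{2y}=\frac\sigma2\Big(1-\frac{z(y)^2}{p}-\frac{\bar Q(y)}{y^2}+O(\sigma)\Big)d .
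\]
Summing over the steps, we obtain
\[
y_N-x_N=\frac\sigma2\big(I(a)+O(\sigma)\big)=\eps\Big(\frac{CI(a)}{2}+O(\eps)\Big)>\eps
\]
for small $\eps$. Moreover $\bar Q(a)\le a^2/6+2a^3/3\le5a^2/6$. Thus $Q_N\le y_N^2-\eps^2$ and $\sigma\le1$ for small $\eps$. Lemma \ref{lem:close} now gives a function in $\F_{\alpha,\beta}$ on which AEPG stalls. \qed

\section{Construction of $h$}\label{app:h}

Consider a run on \eqref{quad} with $y_M-x_M>l^*$. We have $\theta_0\ne0$ because $l_0>l^*$. If $\theta_k\ne0$, changing the argument of $\zeta_k$ leaves $s_k$ fixed and moves $\theta_{k+1}$ along a circle of positive radius. This circle meets the lines $\R\theta_0,\dots,\R\theta_k$ in finitely many points. We make small changes of this kind for $k=0,\dots,M-1$ in turn. In this way we arrange that $\theta_0,\dots,\theta_M$ are nonzero and lie on distinct lines through the origin. By continuity, we can keep $\zeta_k\in\mathbb D$ and $y_M-x_M>l^*$. Let $S_j$, $j<M$, be the matrices \eqref{Smatrix} of the perturbed run.

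Continue with $A_k=\lambda_1I$ for $k\ge M$. These iterates stay on the line $\R\theta_M$, and they converge to a non-stationary point $\theta_\infty$ by Lemma \ref{lem:stall}. The set $K=\{\theta_k:k\ge0\}\cup\{\theta_\infty\}$ is countable, and $K\setminus\{\theta_j\}$ is compact for each $j<M$.

For each $j<M$, choose an orthonormal basis $e_{j1},e_{j2}$ of $\R^2$ such that neither vector is orthogonal to any of the vectors $S_j^{1/2}(\theta-\theta_j)$, $\theta\in K\setminus\{\theta_j\}$. Only countably many bases are excluded. Put
\[
n_{ji}=S_j^{1/2}e_{ji},\qquad t_{ji}(\theta)=n_{ji}^\top(\theta-\theta_j).
\]
Then $S_j=\sum_in_{ji}n_{ji}^\top$. By compactness, there is $\varrho>0$ such that $|t_{ji}|\ge\varrho$ on $K\setminus\{\theta_j\}$ for all $j$ and $i$. Choose $\chi\in C_c^\infty(\R)$ supported in $(-\varrho,\varrho)$ with $\chi(0)=1$, and let $\Psi''=\chi^2$. Define
\[
h(\theta)=\frac{\lambda_1}{2}\|\theta\|^2+\sum_{j,i}\Psi(t_{ji}(\theta)),\qquad
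G(\theta)=\nabla^2h(\theta)=\lambda_1I+\sum_{j,i}\chi(t_{ji}(\theta))^2\,n_{ji}n_{ji}^\top .
\]
The metric $G$ is smooth and bounded, and $G\succeq\lambda_1I$. It equals $\lambda_1I+S_j$ at $\theta_j$ for $j<M$, and $\lambda_1I$ at $\theta_k$ for $k\ge M$. So AEPG with $A_k=G(\theta_k)$ produces exactly the stalling sequence.

Finally, let $\Phi'=\chi$ and
\[
\phi(\theta)=\Big(\sqrt{\lambda_1}\,\theta,\ \big(\Phi(t_{ji}(\theta))\big)_{j,i}\Big)\in\R^{2+2M},\qquad \rho(\theta)=\mathcal N(\phi(\theta),I).
\]
For $i=1,2$, let $\partial_i$ denote the derivative in the $i$th parameter. The constant vector field $\partial_i\phi(\theta)$ is a gradient, and it solves $-\nabla\cdot(\rho\,\partial_i\phi)=\partial_i\rho$. It is therefore the Wasserstein tangent vector; see \cite{CL} and \cite[Section 5]{LNTY}. The Wasserstein information matrix of this family is thus $D\phi^\top D\phi=G$. The objective \eqref{quad} is a quadratic function of the mean of $\rho(\theta)$. This completes the proof of Theorem \ref{thm:sharp}. \qed

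\end{document}
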